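# The Exact Security of Classical-Readout Quantum PUFs Built from Ideal Hardware

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine when a classical-readout quantum physically unclonable function (CR-QPUF) built from ideal hardware can be secure. The device is any public quantum circuit making $q$ calls to a secret core of unlimited size, composed of random bits and independent Haar-random unitaries. First, we characterize the challenge distributions that allow security against polynomially many statistical queries. They are exactly those from which a high-entropy classical string can be read reproducibly, and for them one classical call already suffices. Next, we treat the locally Clifford-invariant challenges for which Wadhwa and Doosti gave a quasipolynomial attack. We show that polynomially many challenge-response pairs break every such device, and we find the optimal exponents. At small constant accuracy, the best achievable security is $\tilde\Theta(q)$ for classical calls to a random function, $\tilde\Theta(q^2)$ for superposition calls, and $\tilde\Theta(q^4)$ for Haar-random unitaries. Finally, we give a quantum polynomial-time attack for an adversary with temporary access to a random-function core.

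## 1 Introduction

A CR-QPUF [3, 4] identifies a device by its measurement statistics. In the formulation of Wadhwa and Doosti [1], the challenge is a state $\rho$, and the response is an estimate of $\operatorname{tr}(O\mathcal E(\rho))$ for a secret process $\mathcal E$. Forging responses therefore amounts to predicting $\mathcal E$ from quantum process statistical queries (QPSQs). By adapting an algorithm of Huang, Chen and Preskill [2], they obtained an attack of complexity $n^{O(\log(1/\tau))}$ at tolerance $\tau$, for challenge distributions invariant under single-qubit Cliffords.

This attack is not polynomial at inverse-polynomial tolerance. They left open whether a polynomial attack exists, whether a secure CR-QPUF exists, and whether the weakness of known designs comes from their simplicity or from the primitive itself.

We answer these questions for devices built from ideal hardware. An ideal classical PUF is a random function, and an ideal quantum PUF is a Haar-random unitary [5]. We allow exponentially many of both, accessed in superposition by a circuit of any size, and we count only the calls to them.

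Counting secret parameters gives no useful attack in this model. Replacing the core by a $t$-wise independent one does not help either, because the required seed is longer than the data the attacker collects. We show instead that the challenge distribution limits how much of the secret can affect the responses.

### 1.1 Our Contributions

**A characterization of secure challenge distributions:** Security is possible if and only if some measurement of the challenge has only negligibly likely outcomes, apart from a failure outcome, and yet repeats one of them on a second copy with inverse-polynomial probability. In that case it is secure to measure the challenge and look up the outcome in a classical PUF. Quantum hardware therefore never makes an insecure challenge distribution secure (Theorem 3).

**Optimal attacks:** For a class of distributions containing those of [1, 2], we determine the number of QPSQs needed to predict the hardest $q$-call device at small constant error (Theorem 2).

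| Calls made by the device | QPSQs necessary and sufficient |
|---|---|
| Classical, to a random function | $\tilde\Theta(q)$ |
| In superposition, to a random function | $\tilde\Theta(q^2)$ |
| To Haar-random unitaries and their inverses | $\tilde\Theta(q^4)$ |

The upper bounds are polynomial in the inverse error. They do not depend on the number of qubits or on the size of the core. The attacks need only eavesdropped data and apply to all bounded observables (Theorem 4). They also tolerate biased readout, which [1] suggested as a possible countermeasure.

**A polynomial-time attack:** The preceding results concern queries and place no bound on computation. If the adversary can read a random-function core while the device is in transit, we break every efficient device on these distributions in quantum polynomial time (Theorem 5).

### 1.2 Related work

**Predicting quantum processes:** The $n^{O(\log(1/\epsilon))}$ bound of [2] was extended to non-classical product distributions in [6]. Those algorithms handle arbitrary processes, and their running time obeys the same bound. Covering arguments such as [7] give polynomial sample complexity for processes with short descriptions. Our processes have exponentially long descriptions, and our guarantees are averaged over the core.

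**Random oracles:** The closest technique is that of Huang, Ramkumar and Wright [8]. They bound the effective degrees of freedom of a random-oracle circuit to show that Haar-random unitaries cannot be synthesized efficiently. Our operators $M_u^W$ are operator versions of their two-sided query weights. Their count is made in Hilbert–Schmidt norm, grows with $2^n$, and concerns Boolean oracles. We use an information inequality in place of their resampling argument, and it also handles Haar-random blocks.

Garg, Gunn and Wang [9] used hypercontractivity to rule out pseudorandom codes from classical random oracles. The idea of learning heavy queries comes from [10]. Theorem 5 alone uses the Aaronson–Ambainis conjecture, proved by Turturean [11, 12].

### 1.3 Organization of the paper

Section 2 collects notation and known tools, and Section 3 defines the model. Section 4 proves the prediction bounds. Section 5 applies them to authentication.

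## 2 Preliminaries

Logarithms are natural unless marked, and $c,C$ denote positive absolute constants. For a Hermitian operator $A$ we write $A(\rho)=\operatorname{tr}(A\rho)$. For a distribution $\mathcal D$ over $n$-qubit states, $\|h\|_{\mathcal D}^2=\mathbf E_{\rho\sim\mathcal D}\,h(\rho)^2$. We write $\mathcal S$ for the uniform distribution on products of the six single-qubit stabilizer states.

A QPSQ [1] specifies a state $\rho$, an observable with $\|O\|_\infty\le1$ and a tolerance $\tau\le1$. It returns a number within $\tau$ of $\operatorname{tr}(O\mathcal E(\rho))$.

### 2.1 Known Results

* **(F1)** [13, Theorem 10.21] Let $g$ be a sum of functions that each depend on at most $k$ of $n$ independent variables, each uniform on six points. Then $\|g\|_r\le(6(r-1))^{k/2}\|g\|_2$ for $r\ge2$.
* **(F2)** [14] If $A=\sum_Pa_PP$ is Hermitian and $0<\theta<1$, then $\sum_P\theta^{|P|}a_P^2\le(2^{-n}\operatorname{tr}|A|^{1+\theta})^{2/(1+\theta)}$.
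* **(F3)** [15] If $X$ is a bounded random vector, $Z$ is an independent standard Gaussian and $Y=X+\sigma Z$, then $\mathbf E\|X-\mathbf E[X|Y]\|^2\le2\sigma^2I(X;Y)$. This is the I-MMSE identity combined with monotonicity of the estimation error.
* **(F4)** Let $V$ be Haar-random in $U(d)$. A function that is $L$-Lipschitz in Hilbert–Schmidt norm exceeds its mean by $t$ with probability at most $e^{-dt^2/(12L^2)}$ [16]. For nonzero integers $j,k$, we have $\mathbf E[\operatorname{tr}V^j\,\overline{\operatorname{tr}V^k}]=\delta_{jk}\min(|j|,d)$ [17].
* **(F5)** [18, Corollary 2.4] For a matrix $T$, a uniform sign vector $w$ and a fixed vector $h$, we have $\Pr[\|Tw-h\|<\frac12\|T\|_2]\le2\exp(-c\|T\|_2^2/\|T\|_\infty^2)$.
* **(F6)** [11], in the form of [12, Theorem 1]. Every $g:\{\pm1\}^N\to[-1,1]$ of degree at most $d$ has a coordinate $u$ with $\mathbf E(g(w)-g(w^{\oplus u}))^2\ge c\operatorname{Var}(g)^8/d^{12}$.

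### 2.2 Flat Distributions

**Definition 1 (Flatness).** Let $0<\theta<1$. The distribution $\mathcal D$ is *$\theta$-flat* if distinct Pauli strings are orthogonal in $L_2(\mathcal D)$ and $\|P\|_{\mathcal D}^2\le\theta^{|P|}$ for every Pauli string $P$.

A distribution invariant under single-qubit Cliffords is $2/3$-flat [2]. Indeed, Pauli invariance gives orthogonality, and the $3^j$ strings with a given support of size $j$ have equal squared norms whose sum is at most $2^j$. Random BB84 product states are $1/2$-flat. Uniform computational basis states with independent bit-flip noise of rate $0<r<1/2$ are $(1-2r)^2$-flat.

Every flat distribution has mean state $I/2^n$. We regard $\theta$ as a constant.

**Lemma 1 (Truncation).** *Let $\mathcal D$ be $\theta$-flat, and let $A^{\le k}$ be the part of a Hermitian $A$ of Pauli degree at most $k$. Then $\|A^{\le k}\|_{\mathcal D}\le\|A\|_{\mathcal D}$ and $\|A-A^{\le k}\|^2_{\mathcal D}\le\theta^{k+1}\|A\|_\infty^2$. Moreover, for $1<p\le2$,*
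$$
\|A^{\le k}\|_{\mathcal D}\le\Gamma\,\big(\mathbf E_{\psi\sim\mathcal S}|A(\psi)|^p\big)^{1/p},\qquad\Gamma=\Big(\frac{18}{p-1}\Big)^{k/2}.\tag{1}
$$

*Proof.* The first two claims follow from orthogonality and $\sum_Pa_P^2\le\|A\|_\infty^2$. Under $\mathcal S$, the Pauli strings are orthogonal with squared norms $3^{-|P|}$, so $\|A^{\le k}\|_{\mathcal D}\le3^{k/2}\|A^{\le k}\|_{\mathcal S}$. Now apply Hölder's inequality and (F1), with $r=p/(p-1)$, to $\|A^{\le k}\|_{\mathcal S}^2=\mathbf E_\psi A(\psi)A^{\le k}(\psi)$. ∎

## 3 Quantum Processes Built from Ideal Hardware

**Definition 2 (Cores and devices).** A *core* is a finite family $W=(V_u)_u$ of independent blocks. Each block is either a uniform sign, with $d_u=1$, or a Haar-random element of $U(d_u)$. A *function core* has only signs.

A *call* applies $V$ or $V^\dagger$, where
$$V=I\oplus\bigoplus_u(V_u\otimes I).$$
The first summand allows controlled calls, and $\Pi_u$ denotes the projector onto summand $u$. A *classical call* to a function core is the special case in which an index $u$ is measured and $V_u$ is read.

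A *$q$-call device*, for $q\ge1$, adds ancillas to its input, alternates arbitrary fixed unitaries with $q$ calls, and discards a subsystem. This defines a channel $\mathcal E_W$. Given an observable with $\|O\|_\infty\le1$, its *response function* is $f_W=\mathcal E_W^\dagger(O)$. Everything except $W$ is public.

A Haar-random unitary followed by fixed noise is a one-call device. A circuit with a uniform secret key of $q$ bits is a device making $q$ classical calls.

A *challenge-response pair* (CRP) is a pair $(\rho,y)$ with $\rho\sim\mathcal D$ and $|y-f_W(\rho)|\le\tau$. The law of $y$ may depend arbitrarily on $(W,\rho)$. Given $W$, different CRPs are independent and identically distributed.

**Definition 3 (Effective key length).** We define $\mathsf R(\epsilon)$ as the infimum of $I(W;W')$ over couplings of two copies of the core with $\mathbf E\|f_W-f_{W'}\|_{\mathcal D}^2\le\epsilon^2$.

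This rate-distortion function controls learning through a standard PAC-Bayes argument [19].

**Lemma 2 (Learning from a short effective key).**

*(a) From $m$ QPSQs of tolerance $\tau$ on independent states from $\mathcal D$, one can find a core $\hat W$ with*
$$\mathbf E\|f_{\hat W}-f_W\|^2_{\mathcal D}\le8\epsilon^2+12\tau^2+8\mathsf R(\epsilon)/m.$$

*(b) From $m$ CRPs, one can find a core $\hat W$ such that a fresh CRP satisfies*
$$\Pr\big[|f_{\hat W}(\rho)-y|>3\tau/2\big]\le8\epsilon^2/\tau^2+2\mathsf R(\epsilon)/m.$$

*Proof.* Let $\mu$ be the law of the core, and fix $W$. Consider a loss with values in $[0,1]$. Let $L(w)$ and $\hat L(w)$ be its mean and its empirical mean on a candidate core $w$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbf Ee^{mL(w)/2-m\hat L(w)}\le1$. Integrate over $w\sim\mu$ and apply the Donsker–Varadhan and Jensen inequalities. Every data-dependent distribution $Q$ then satisfies
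$$
\mathbf E\,\mathbf E_QL\le2\,\mathbf E\big[\mathbf E_Q\hat L+\mathrm{KL}(Q\|\mu)/m\big].\tag{2}
$$

The learner computes a score $s(w)$ and samples $\hat W$ from $Q\propto e^{-ms}\mu$. This $Q$ minimizes $\mathbf E_Qs+\mathrm{KL}(Q\|\mu)/m$. We compare it with the conditional law of $W'$ given $W$, for a coupling as in Definition 3. The average divergence of that law from $\mu$ is $I(W;W')$.

For (b), take the loss $\mathbf 1[|f_w(\rho)-y|>3\tau/2]$ and $s=\hat L$. Markov's inequality gives $\mathbf EL(W')\le4\epsilon^2/\tau^2$, and (2) gives the claim.

For (a), take the loss $(f_w(\rho)-f_W(\rho))^2/4$ and $s=\frac1{2m}\sum_i(f_w(\rho_i)-y_i)^2$. Then $\hat L\le s+\tau^2/2$ and $s\le4\hat L+\tau^2$. Hence (2) gives $\mathbf EL(\hat W)\le2\epsilon^2+3\tau^2+2I(W;W')/m$. ∎

The relevant property of the challenge distribution is the following.

**Definition 4 (Reproducibility).** For $K\ge1$, let
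$$\operatorname{rep}_{\mathcal D}(K)=\sup\sum_u\|M_u\|_{\mathcal D}^2.$$
The supremum is over finite families $M_u\succeq0$ with $\sum_uM_u\preceq I$ and $\mathbf E_{\rho\sim\mathcal D}M_u(\rho)\le1/K$ for every $u$.

Such a family is a measurement that may fail and whose other outcomes each have probability at most $1/K$. The sum is the probability that two copies of one challenge give the same successful outcome.

If $\mathcal D$ is flat and $\nu_u=2^{-n}\operatorname{tr}M_u$, then (F2) gives $\|M_u\|_{\mathcal D}^2\le\nu_u^{2/(1+\theta)}$. Since $\sum_u\nu_u\le1$,
$$
\operatorname{rep}_{\mathcal D}(K)\le K^{-(1-\theta)/(1+\theta)}.\tag{3}
$$

## 4 Predicting Properties of Devices

We state our two prediction theorems in terms of $\mathsf R$. By Lemma 2(a), $\lceil\mathsf R(\epsilon)/\epsilon^2\rceil$ QPSQs of tolerance $\epsilon$ then give mean squared error $O(\epsilon^2)$.

**Theorem 1 (Arbitrary distributions).** *Let $0<\epsilon\le1$ and suppose that $\operatorname{rep}_{\mathcal D}(K)\le\epsilon^2/(128q^2)$. Then every $q$-call device has*
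$$\mathsf R(\epsilon)=O\big(K(q/\epsilon)^4\log(2Kq/\epsilon)\big).$$
*For a function core, $\mathsf R(\epsilon)\le8K$.*

**Theorem 2 (Optimal exponents for flat distributions).** *Let $\mathcal D$ be $\theta$-flat, $0<\epsilon\le1/2$ and $0<\eta\le1$. Every $q$-call device satisfies*
$$
\mathsf R(\epsilon)\le
\begin{cases}
q\log^3(2q)\,\epsilon^{-O(1)}&\text{for classical calls }(\kappa=1),\\
q^{2+2\eta}\,\epsilon^{-O(\log(2/\eta))}&\text{for a function core }(\kappa=2),\\
q^4\log(2q)\,\epsilon^{-O(1)}&\text{for any core }(\kappa=4).
\end{cases}
$$
*Conversely, there is an absolute constant $\gamma>0$ such that, for every $q$ and every $n\ge Cq^2$, each of the three classes contains a device with $O=Z_1$ satisfying*
$$
\Pr_W\big[\|f_W-h\|_{\mathcal S}^2<\gamma\big]\le2e^{-cq^\kappa}\quad\text{for every fixed function }h.\tag{4}
$$
*Predicting these devices with squared error below $\gamma$ and constant success probability takes $\Omega(q^\kappa)$ QPSQs of constant tolerance.*

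For constant $\epsilon$, the choice $\eta=1/\log_2(2q)$ turns the second bound into $q^2\operatorname{polylog}(q)$.

The upper bounds rest on two lemmas. The first bounds information by a sum of truncated influences. The second bounds those influences by the outcome probabilities of a measurement. Throughout, $W^{(u)}$ is $W$ with block $u$ resampled, and $\Delta_uF=F(W)-F(W^{(u)})$.

### 4.1 An Information Inequality

**Lemma 3 (Truncated influences).** *Let $F$ map cores to a Euclidean space, and suppose that $F$ is $2q$-Lipschitz in each block with respect to operator norm. Let $0<\epsilon\le1\le\beta$ and $\Lambda=3\log(12q\sqrt\beta/\epsilon)$. Put $N_u=2$ for a sign and $N_u=d_u^2\Lambda$ for a Haar block. If*
$$
\sum_u\mathbf E\min\big\{2\beta\epsilon^{-2}\|\Delta_uF\|^2,\;N_u\big\}\le\beta,\tag{5}
$$
*then some coupling of two copies of the core has $I(W;W')\le\beta$ and $\mathbf E\|F(W)-F(W')\|^2\le\epsilon^2$.*

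*Proof.* Let $\sigma^2=\epsilon^2/(4\beta)$ and $Y=F(W)+\sigma Z$, with $Z$ an independent standard Gaussian. The chain rule and independence of the blocks give the standard inequality (see, e.g., [20])
$$
I(W;Y)=\sum_uI(V_u;Y,V_{<u})\le\sum_uI(V_u;Y\mid W_{-u}).\tag{6}
$$

Fix $u$ and the other blocks $W_{-u}$. Let $P_v$ be the law of $Y$ when $V_u=v$. Let $\bar P$ be the average of these laws, and $P_B$ their average conditioned on $v\in B$. Since $\bar P\ge\Pr(B)P_B$,
$$
\mathrm{KL}(P_v\|\bar P)\le\log\frac1{\Pr(B)}+\mathrm{KL}(P_v\|P_B).\tag{7}
$$

We first show that $\mathrm{KL}(P_v\|\bar P)\le N_u-1$ for every $v$. For a sign, take $B=\{v\}$. For a Haar block, let $B$ be the operator-norm ball of radius $r=\sigma/(2q)$ about $v$. A volume bound in real dimension $2d_u^2$ covers $U(d_u)$ by at most $(3/r)^{2d_u^2}$ such balls, all of equal measure. The Lipschitz condition and convexity give $\mathrm{KL}(P_v\|P_B)\le1/2$. Thus (7) is at most $2d_u^2\log(12q\sqrt\beta/\epsilon)+1/2\le N_u-1$.

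Now fix a value $v'$ and put
$$D(v)=\mathrm{KL}(P_v\|P_{v'})=\|F(v)-F(v')\|^2/(2\sigma^2).$$
Let $B=\{v:D(v)\le N_u\}$ and $b=1-\Pr(B)$. Use the uniform bound outside $B$ and (7) inside it. The mixture $P_B$ minimizes the average divergence over $B$, so we may replace it by $P_{v'}$. This gives
$$
\mathbf E_v\mathrm{KL}(P_v\|\bar P)\le b(N_u-1)+(1-b)\log\frac1{1-b}+\mathbf E_v[\mathbf 1_BD]\le\mathbf E_v\min\{D(v),N_u\}.
$$

Average over an independent $v'$ and over $W_{-u}$. By (5) and (6), $I(W;Y)\le\beta$. Let $W'$ be a conditionally independent copy of $W$ given $Y$. Data processing gives $I(W;W')\le\beta$, and (F3) gives $\mathbf E\|F(W)-F(W')\|^2\le4\sigma^2\beta=\epsilon^2$. ∎

### 4.2 Sensitivity to One Block

**Lemma 4 (Sensitivity).** *For every $q$-call device there are operators $M_u^W\succeq0$, with $\sum_uM_u^W\preceq I$, such that the following hold for every state $\rho$.*

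*(a) If $W$ and $W'$ differ only in block $u$, then*
$$|f_W(\rho)-f_{W'}(\rho)|\le q\,\|V_u-V_u'\|_\infty\big(M_u^W(\rho)+M_u^{W'}(\rho)\big).$$

*(b) For $1\le p\le2$,*
$$\mathbf E|\Delta_uf(\rho)|^p\le(9q)^pd_u^{-p/2}\,\mathbf EM_u^W(\rho).$$

*Proof.* Write $f_W=C_{2q}U_{2q}\cdots C_1U_1C_0$, where the $C_t$ are fixed contractions and $U_t\in\{V,V^\dagger\}$. Split this product at position $t$ as $B_t^\dagger U_tA_t$, and define
$$
M_u^W=\frac1{4q}\sum_{t=1}^{2q}\big(A_t^\dagger\Pi_uA_t+B_t^\dagger\Pi_uB_t\big).\tag{8}
$$
These operators sum to at most $I$, because $A_t$ and $B_t$ are contractions.

Marking quantities for $W'$ with primes, we telescope:
$$f_W-f_{W'}=\sum_tB_t'^\dagger\,\Pi_u(U_t-U_t')\Pi_u\,A_t.$$
By Cauchy–Schwarz, term $t$ evaluated on $\rho$ has modulus at most
$$\tfrac12\|V_u-V_u'\|_\infty\big(A_t^\dagger\Pi_uA_t+B_t'^\dagger\Pi_uB_t'\big)(\rho).$$
Averaging the resulting bound with the one obtained by exchanging $W$ and $W'$ proves (a). For a sign, (b) follows from (a) and $0\le M_u^W(\rho)\le1$.

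For a Haar block of dimension $d$, fix the other blocks and write $g(v)=f_W(\rho)$ when $V_u=v$. Define a Hermitian matrix $G(v)$ by
$$\tfrac{d}{ds}g(ve^{isH})\big|_{s=0}=\operatorname{tr}(G(v)H)\quad\text{for all Hermitian }H.$$
Part (a) and continuity give $\|G(v)\|_1\le2qM_u^W(\rho)$.

Write the resampled block as $ve^{i\Theta}$, where $e^{i\Theta}$ is an independent Haar unitary and $\Theta$ has spectrum in $(-\pi,\pi]$. For every $s$, the pair $(ve^{is\Theta},\Theta)$ has the same law as $(v,\Theta)$. Integrating over $s\in[0,1]$ and using Jensen's inequality, we get
$$
\mathbf E|g(ve^{i\Theta})-g(v)|^p\le\mathbf E|\operatorname{tr}(G(v)\Theta)|^p.\tag{9}
$$

The $j$-th Fourier coefficient of $x\mapsto x$ on $(-\pi,\pi]$ has modulus $1/|j|$ for $j\ne0$ and vanishes for $j=0$. So (F4) gives
$$\mathbf E(\operatorname{tr}\Theta)^2=\sum_{j\ne0}\min(|j|,d)/j^2\le\pi^2d/3.$$
Also $\|\Theta\|_2^2\le\pi^2d$. Let a subscript $0$ denote the traceless part. For fixed $G$, conjugation invariance of $\Theta$ gives
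$$
\mathbf E(\operatorname{tr}G\Theta)^2=\frac{\|G_0\|_2^2\,\mathbf E\|\Theta_0\|_2^2}{d^2-1}+\frac{(\operatorname{tr}G)^2\,\mathbf E(\operatorname{tr}\Theta)^2}{d^2}\le\frac{17}{d}\|G\|_1^2,
$$
where the first term is absent if $d=1$. Substituting in (9), with $p\le2$ and $2\sqrt{17}<9$, proves (b). ∎

Part (a) also shows that $f_W$ satisfies the Lipschitz condition of Lemma 3 in $L_2(\mathcal D)$. For flat $\mathcal D$, so do its truncations.

### 4.3 Proof of Theorem 1

We verify (5) for $F=f$. Let $d_0=648q^2/\epsilon^2$. By Lemma 4(b) with $p=2$, the blocks with $d_u>d_0$ contribute at most $162\beta q^2/(\epsilon^2d_0)=\beta/4$ in total.

For the remaining blocks, $N_u\le N$, where $N=2$ for a function core and $N=d_0^2\Lambda$ in general. Lemma 4(a) gives
$$\|\Delta_uf\|_{\mathcal D}^2\le8q^2\big(\|M_u^W\|_{\mathcal D}^2+\|M_u^{W^{(u)}}\|_{\mathcal D}^2\big).$$
Since $W^{(u)}$ has the same law as $W$, these blocks contribute at most
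$$2\,\mathbf E\sum_u\min\big\{16\beta q^2\epsilon^{-2}\|M_u^W\|_{\mathcal D}^2,\;N\big\}.$$

For each $W$, at most $K$ indices have $\mathbf E_\rho M_u^W(\rho)>1/K$. The others form an admissible family in Definition 4. The last expression is therefore at most $2KN+\beta/4$, and (5) holds whenever $\beta\ge4KN$.

For a function core, take $\beta=8K$. In general, take $\beta=CK(q/\epsilon)^4\log(2Kq/\epsilon)$ with $C$ large. ∎

### 4.4 Proof of Upper Bounds

Let $\epsilon'=\epsilon/3$, choose $k=O(\log(1/\epsilon))$ with $\theta^{k+1}\le\epsilon'^2$, and put $F(W)=f_W^{\le k}$. By Lemma 1 and the triangle inequality, it suffices to find a coupling with $\mathbf E\|F(W)-F(W')\|_{\mathcal D}^2\le\epsilon'^2$.

*Proof of Theorem 2 (Superposition calls).* Combining (1) with Lemma 4(b) gives
$$\mathbf E\|\Delta_uF\|_{\mathcal D}^p\le(9q\Gamma)^pd_u^{-p/2}\,\mathbf E_{W,\psi}M_u^W(\psi).$$
Put $\Xi=162q^2\Gamma^2/\epsilon'^2$. We have $\min\{a,b\}\le a^{p/2}b^{1-p/2}$ and $\sum_uM_u^W(\psi)\le1$. Hence the left side of (5), at accuracy $\epsilon'$, is at most
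$$
(\beta\,\Xi)^{p/2}\max_uN_u^{1-p/2}d_u^{-p/2}.\tag{10}
$$

For a function core, take $p=2(1+\eta)/(2+\eta)$, so that $\Gamma^2\le(54/\eta)^k$. Then (10) is at most $\beta$ for $\beta=2\,\Xi^{1+\eta}$.

For a general core, take $p=4/3$, so that $\Gamma^2=54^k$. The dimensions cancel:
$$N_u^{1/3}d_u^{-2/3}\le\Lambda^{1/3}.$$
Thus (10) is at most $\beta$ once $\beta\ge\Xi^2\Lambda$, which holds for $\beta=C\,\Xi^2\log\Xi$. In both cases Lemma 3 gives the stated bound. ∎

*Proof of Theorem 2 (Classical calls).* On a fixed input $\psi$, the state of the device is determined by the indices and signs read so far. The device is therefore a randomized decision tree in $W$ of depth at most $q$, with outputs in $[-1,1]$ and mean $f_W(\psi)$. Let $\pi_u(\psi,W)$ be its probability of reading $u$, and put $\pi_u(W)=\mathbf E_{\psi\sim\mathcal S}\pi_u(\psi,W)$.

Run the device on $L$ independent inputs from $\mathcal S$, and let $T$ record the indices and signs read. Given $T$, the unread signs are independent and uniform. Let $W'$ be obtained by resampling them. Then $I(W;W')\le I(W;T)\le Lq$.

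Let $\pi^*$ be the largest $\pi_u(W)$ among unread indices, or $0$ if there are none. At most $q/\delta$ indices have $\pi_u(W)>\delta$. For $L=\lceil\delta^{-1}\log(q/\delta^2)\rceil$, it follows that
$$\mathbf E\pi^*\le\delta+(q/\delta)e^{-L\delta}\le2\delta.$$

Given $T$, let $w_j$ be the level-$j$ Fourier weight of $F$ in the unread signs. Then
$$\mathbf E\|F(W)-F(W')\|_{\mathcal D}^2=2\sum_{j=1}^q\mathbf Ew_j.$$
To bound these weights, leave each unread sign free with probability $s$ and reveal the rest. Write $\mathbf E'$ for the average over the free signs. For a free index $u$, set $a_u=\mathbf E'[V_uf_W]$ and $r_u(\psi)=\mathbf E'\pi_u(\psi,W)$.

We use the orthogonality argument for decision trees from [21]. Fix $\psi$. The variables $V_u\mathbf 1[u\text{ is read}]$ are orthogonal, because the later of two signs is uniform when it is first read. Their squared norms are $r_u(\psi)$, and their inner products with the output are $a_u(\psi)$. Bessel's inequality gives $\sum_ua_u(\psi)^2/r_u(\psi)\le1$, with $0/0=0$.

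Hölder's inequality gives
$$
\big(\mathbf E_\psi|a_u|^{4/3}\big)^{3/2}\le\mathbf E_\psi[a_u^2/r_u]\,\big(\mathbf E_\psi r_u^2\big)^{1/2}\le\mathbf E_\psi[a_u^2/r_u]\,\sqrt{\mathbf E'\pi^*}.
$$
By (1), we get $\sum_u\|a_u^{\le k}\|_{\mathcal D}^2\le54^k\sqrt{\mathbf E'\pi^*}$. The left side is the level-one weight of the restricted function. Averaging over the restriction and over $T$ yields
$$\sum_jjs(1-s)^{j-1}\,\mathbf Ew_j\le54^k\sqrt{2\delta}.$$

For $s=2^{-i}$, the coefficient of $\mathbf Ew_j$ is at least $1/6$ whenever $2^{i-1}\le j<2^i$. Summing over $i$ bounds the squared error of the coupling by $12\log_2(2q)\,54^k\sqrt{2\delta}$. A choice of $\delta=\epsilon^{O(1)}/\log^2(2q)$ makes this at most $\epsilon'^2$ and gives the stated bound on $Lq$. ∎

### 4.5 Proof of Lower Bounds

*Proof of Theorem 2 (Lower bounds).* Let $\lambda=1/100$, and let $r$ be the largest odd integer not exceeding $q$. Put $d=q$ if $\kappa=1$, and $d=(r/\lambda)^2$ otherwise.

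The device measures $2d$ input qubits in the $Z$ basis, obtaining $z,z'\in\{\pm1\}^d$. Its core consists of $d$ signs if $\kappa\le2$, and of one Haar unitary $V\in U(d)$ if $\kappa=4$. In these two cases define, respectively,
$$X=d^{-1/2}\sum_uV_uz_u\qquad\text{and}\qquad X=d^{-1/2}\operatorname{Re}(z^{\mathsf T}Vz').$$
The device writes on its first qubit a sign with mean $\phi(X)$, where $\phi$ is chosen as follows.

* For $\kappa=1$, it reads the whole core and uses $\phi(X)=\sin(\lambda X)$.
* Otherwise, $a=X/\sqrt d$ is the real part of a matrix element of the core between known unit vectors. A one-call Hadamard test has mean $a$. Amplitude amplification [22], with $r$ calls in total, turns this into $\cos(r\arccos a)$. After a fixed sign change, this is $\phi(X)=\sin(r\arcsin a)$.

In all cases $|\phi(X)-\lambda X|\le2\lambda^3|X|^3$. In the second case this follows from $|\sin rx-r\sin x|\le r^3|x|^3/3$ and $|\arcsin a|\le\pi|a|/2$.

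Let $v=\mathbf E_{z,z'}X^2$ for uniform $z,z'$. For signs, $v=1$. In the Haar case, $v=\|\operatorname{Re}V\|_2^2/d\le1$, with the real part taken entrywise. This has mean $1/2$ and is $2/\sqrt d$-Lipschitz. By (F4), $v\ge1/4$ except with probability $e^{-d^2/768}$.

Bonami's inequality [13] gives $\mathbf E_{z,z'}X^4\le81v^2$. Hence
$$\mathbf E_{z,z'}[X\phi(X)]\ge\lambda v-162\lambda^3v^2\ge\lambda v/2.$$
Regard $X$ as a diagonal operator $X_W$. It is homogeneous of Pauli degree one or two. Therefore $\|X_W\|_{\mathcal S}\le1$ and $\langle f_W,X_W\rangle_{\mathcal S}\ge\lambda v/18$.

Put $\gamma=(\lambda/144)^2$ and fix $h$. We may assume $\|h\|_{\mathcal S}\le2$, since otherwise the event in (4) is empty. If $v\ge1/4$ and $\|f_W-h\|^2_{\mathcal S}<\gamma$, then $\langle h,X_W\rangle_{\mathcal S}\ge\sqrt\gamma$.

This inner product is a centered real-linear function of the core. By Bessel's inequality, its coefficient vector has norm at most $2/\sqrt d$. It reaches $\sqrt\gamma$ with probability at most $e^{-d\gamma/8}$ for signs, by Hoeffding's inequality, and at most $e^{-d^2\gamma/48}$ in the Haar case, by (F4). This proves (4).

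Finally, let the QPSQ oracle round toward zero to a multiple of $\tau$. For fixed coins, an $m$-query learner has at most $(3/\tau)^m$ possible outputs. A union bound over them in (4) gives the query lower bound. ∎

## 5 Application to CR-QPUF Security

### 5.1 Security property and attack model

We use the protocol of [1], repeated sequentially. In each of $\ell$ rounds, the verifier takes a fresh CRP $(\rho,y)$ from its database and sends a description of $\rho$. It aborts unless the reply is within $2\tau$ of $y$. Repetition is needed because a random guess passes one round with probability at least $\tau/2$.

An *$m$-query adversary* first makes $m$ adaptive QPSQs of tolerance $\tau$ to $\mathcal E_W$, with arbitrary states and observables. It then faces the verifier. Its computation is unbounded.

A family of schemes with $q,\ell,1/\tau\le\operatorname{poly}(n)$ is *secure* if every polynomial-query adversary passes with negligible probability. Our secure schemes round all responses toward zero to a multiple of $\tau$.

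**Lemma 5 (Soundness).** *Suppose that $\Pr_W[\|f_W-h\|_{\mathcal D}^2<\gamma]\le\zeta$ for every $h$, where $\gamma\le1$. Let $\tau\le\sqrt\gamma/5$. With rounded responses, an $m$-query adversary passes with probability at most*
$$\ell\,(3/\tau)^m\zeta+e^{-\gamma\ell/7}.$$

*Proof.* Fix the adversary's coins. We may clip its replies to $[-1,1]$. Given the earlier challenges, its strategy in round $i$ is one of at most $(3/\tau)^m$ functions $h$, indexed by the oracle answers. Those challenges are independent of $W$. So, except with probability $(3/\tau)^m\zeta$, all these functions satisfy $\|f_W-h\|_{\mathcal D}^2\ge\gamma$.

For such an $h$, a fresh challenge has $|f_W(\rho)-h(\rho)|>3\tau$ with probability at least $(\gamma-9\tau^2)/4\ge\gamma/7$. In that event the verifier aborts. Applying this round by round proves the bound. ∎

### 5.2 Which challenge distributions allow security

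**Theorem 3 (Dichotomy).** *For every sequence $(\mathcal D_n)$ of challenge distributions, the following are equivalent.*

1. *There is a secure scheme with some core.*
2. *There is a secure scheme making one classical call to a function core.*
3. *There is a superpolynomial $K(n)$ with $\operatorname{rep}_{\mathcal D_n}(K(n))\ge1/\operatorname{poly}(n)$ for all large $n$.*

*Proof.* Statement 2 implies statement 1 trivially.

Assume statement 1. Put $\epsilon=\tau/(6\sqrt\ell)$ and $\gamma_0=\epsilon^2/(128q^2)$, both at least inverse polynomial. Suppose that $\operatorname{rep}_{\mathcal D_n}(n^a)\le\gamma_0$ for some constant $a$ and infinitely many $n$. For these $n$, Theorem 1 bounds $\mathsf R(\epsilon)$ by a polynomial.

Lemma 2(b), with $m\ge8\ell\,\mathsf R(\epsilon)$, then gives an adversary that fails each round with probability at most $1/(2\ell)$. It passes all rounds with probability at least $1/2$, contradicting security. Hence for every $a$ we have $\operatorname{rep}_{\mathcal D_n}(n^a)>\gamma_0$ for all large $n$. Letting $a$ grow slowly with $n$ gives statement 3.

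Assume statement 3, and choose an admissible family with $\gamma_1=\sum_u\|M_u\|_{\mathcal D}^2\ge1/\operatorname{poly}(n)$. The device performs this measurement and outputs $V_u$, or a uniform sign if the measurement fails. Thus $f_W=\sum_uV_uM_u$.

The map $w\mapsto\sum_uw_uM_u\in L_2(\mathcal D)$ has squared Hilbert–Schmidt norm $\gamma_1$. Its squared operator norm is at most $1/K$, since Cauchy–Schwarz gives
$$\mathbf E_\rho\Big(\sum_uw_uM_u(\rho)\Big)^2\le\sum_uw_u^2\,\mathbf E_\rho M_u(\rho)\le\|w\|^2/K.$$
By (F5), Lemma 5 applies with $\gamma=\gamma_1/4$ and $\zeta=2e^{-c\gamma_1K}$. Taking $\tau=\sqrt\gamma/5$ and $\ell=\lceil n/\gamma\rceil$ gives statement 2. ∎

*Remark 1.* The device in statement 2 is efficient whenever its measurement is. Uniform computational basis states satisfy statement 3. By (3), flat distributions never do. In particular, any constant rate of bit-flip noise on uniform classical challenges rules out security for every device in the model.

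### 5.3 Exact security for flat challenges

**Theorem 4 (Security exponents).** *Let $\kappa\in\{1,2,4\}$ be as in Theorem 2, and fix $\eta>0$. For every $\theta$-flat distribution and every $q$-call device of class $\kappa$, an adversary that observes*
$$q^{\kappa+\eta}\operatorname{poly}(\ell,1/\tau,1/\delta)$$
*CRPs can pass $\ell$ rounds with probability at least $1-\delta$.*

*Conversely, for $\mathcal D=\mathcal S$, $n\ge Cq^2$ and a suitable constant $\tau$, each class contains a device against which every adversary making at most $cq^\kappa$ queries passes with probability at most $2\ell e^{-cq^\kappa}+e^{-c\ell}$.*

*Proof.* For the attack, take $\epsilon=\frac\tau4\sqrt{\delta/\ell}$ and $m\ge4\ell\,\mathsf R(\epsilon)/\delta$ in Lemma 2(b). Each round then fails with probability at most $\delta/\ell$, and Theorem 2 bounds $m$. For the converse, apply Lemma 5 to (4) and decrease $c$. ∎

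*Remark 2.* Challenges may also be sent as quantum states, as in [1]. The security bounds then remain valid. The attack needs $O(\tau^{-2}\log(2\ell/\delta))$ copies of each challenge, on which it runs the device with core $\hat W$ to estimate $f_{\hat W}$ within $\tau/2$.

### 5.4 A polynomial-time attack

**Theorem 5 (Efficient attack with access to the core).** *Let the challenges be $\theta$-flat and efficiently preparable. Let the device be a polynomial-size circuit with a function core and an efficiently measurable observable. An adversary that can read signs of the core before authentication passes $\ell$ rounds with probability at least $1-\delta$, in quantum time $\operatorname{poly}(n,\ell,1/\tau,1/\delta)$.*

*Proof.* By appending the measurement to the circuit, we may assume $O=Z_1$. The maps $A_t$ and $B_t$ in (8) are then efficient isometries. To measure $\{M_u^W\}$, apply a random one of them and measure the index.

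The adversary keeps a record $T$ of signs it has read. It chooses $J$ uniformly from $\{0,\dots,L-1\}$ and repeats the following $J$ times.

1. Simulate a core that agrees with $T$ and is freshly random elsewhere.
2. Perform the measurement (8) for this core on $\bar\rho=I/2^n$.
3. If the outcome is an unrecorded index, read its true sign and add it to $T$.

All outcome probabilities are polynomials of degree at most $4q$ in the signs. A $4q$-wise independent function therefore makes the simulation exact and efficient [23]. Given $T$, the unrecorded signs of $W$ are uniform. The same simulation thus lets the adversary estimate its predictor $h=\mathbf E[f_W\mid T]$ on any challenge.

For unrecorded $u$, let $\bar M_u=\mathbf E[M_u^W\mid T]$ and $\nu_u=\bar M_u(\bar\rho)$. Consider the potential
$$\sum_{u\text{ unrecorded}}M_u^W(\bar\rho)\in[0,1].$$
Given $T$, the next index is independent of $W$ and equals $u$ with probability $\nu_u$. One step therefore decreases the potential by $\sum_u\nu_u^2$ in expectation. Summing over $L$ steps shows that $\mathbf E\sum_u\nu_u^2\le1/L$ at the random time $J$.

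For fixed $\rho$ and $T$, the function $f_W(\rho)$ has degree at most $2q$ in the unrecorded signs. By Lemma 4(a), flipping sign $u$ changes it by at most $16q^2\bar M_u(\rho)$ in mean square. So (F6) gives
$$\operatorname{Var}(f_W(\rho)\mid T)^{16}\le Cq^{28}\sum_u\bar M_u(\rho)^2.$$

The operators with $\nu_u\le1/K$ form an admissible family in Definition 4. The others satisfy $\|\bar M_u\|_{\mathcal D}^2\le\nu_u\le K\nu_u^2$. Averaging over $\rho$ and $T$, and using Jensen's inequality, we obtain
$$\big(\mathbf E\|f_W-h\|_{\mathcal D}^2\big)^{16}\le Cq^{28}\big(\operatorname{rep}_{\mathcal D}(K)+K/L\big).$$

By (3), polynomial values of $K$ and $L$ make $\mathbf E\|f_W-h\|_{\mathcal D}^2\le\tau^2\delta/(8\ell)$. On each challenge, $|h-f_W|\le\tau/2$ then holds except with probability $\delta/(2\ell)$. The adversary estimates $h$ within $\tau/2$, again with failure probability $\delta/(2\ell)$. Its reply is then within $2\tau$ of the stored response, and a union bound over the rounds finishes the proof. ∎

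## 6 Conclusion and Future Work

For CR-QPUFs built from ideal hardware, the possibility of security depends only on the challenge distribution. On flat distributions, an arbitrarily large secret provides only polynomial security. Superposition access and Haar-random hardware raise the optimal exponent from one to two and four.

Three questions remain open.

* Our optimal attacks are computationally unbounded, and our efficient attack reads the core. We have not ruled out computational security on flat challenges against an efficient adversary restricted to QPSQs.
* Theorem 5 is proved only for function cores, and its running time is far from the optimal query exponents.
* The quartic construction uses inverse calls. We do not know the optimal exponent when Haar-random hardware can only be run forward.
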